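# Conjugate Direction Methods Near Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Liu and Roosta showed that small modifications of the conjugate gradient (CG) and conjugate residual (CR) methods yield the pseudo-inverse solution of a symmetric, possibly inconsistent, system, provided that no direction of zero curvature is met. We determine, in exact arithmetic, how far from such a breakdown the choice of initial point can keep these methods. Our measure is the *margin*, the least value of $\|A\|\,|\langle r,Ar\rangle|/\|Ar\|^2$ over the CR residuals before termination. Suppose $A$ has at most $m$ distinct negative eigenvalues, and let $0<\varepsilon\le1$. One Richardson step of random length, scaled by $1/\|A\|$, makes the probability of a margin below $\varepsilon$ at most $12\varepsilon m$, whatever the right-hand side, dimension and condition number. Our main result is a matching lower bound. For any fixed budget of matrix-vector products, there is a distribution of inconsistent systems, of sufficiently large dimension, on which this probability is at least $1-e^{-\varepsilon m/100}$ for every randomized initialization. We also give a tridiagonal system of order $O(m)$ on which every initial point in the Krylov subspace of degree $q$ has margin $O(q^2/m)$, for $m$ at least a constant multiple of $q^2$.

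## 1 Introduction

We study the system
$$Ax=b,$$
where $A\in\mathbb R^{d\times d}$ is symmetric and indefinite, and $b$ need not lie in its range. The CG method of Hestenes and Stiefel [10] and the CR method of Stiefel [17] were designed for positive definite matrices. On an indefinite matrix, either method can meet a vector $v$ with $Av\ne0$ and $\langle v,Av\rangle=0$, and then has to divide by zero.

Lim, Liu and Roosta [13] call this an *unlucky breakdown*. Assuming that it does not occur (their Assumption 1), they prove that CR coincides with MINRES [16], and that both CG and CR can be corrected at termination to give $A^\dagger b$. They support the assumption by noting that such breakdowns are hardly ever seen in practice.

The assumption cannot simply be deleted, since every indefinite matrix has right-hand sides that violate it [9]. It also excludes only an exact zero, and says nothing about the size of the divisors. The usual remedies change the recurrences, as in MINRES, hyperbolic pairs [14], planar CG [6] and composite steps [1]. If the recurrences are kept, as they are in [13], one can still choose the initial point. We ask how much safety this choice can buy.

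Joubert [11] studied which exact breakdowns of Lanczos-type methods disappear for generic starting vectors. Greenbaum, Druskin and Knizhnerman [7], and Chen and Meurant [3], showed that *some* CG iterates on an indefinite system are good. These results do not bound the distance from breakdown at *every* step. Lower bounds in the matrix-vector model, such as [5], concern the speed of convergence. We know of no published counterpart for breakdown.

#### Contributions

Let $m$ be the smaller of the numbers of distinct negative and distinct positive eigenvalues of $A$. Let $\eta$ be the margin of Definition 1, and let $0<\varepsilon\le 1$.

(i) We show that the start $x_0=\theta b$, with one random scalar $\theta$, gives $\mathbb P(\eta<\varepsilon)\le12\varepsilon m$ on every system when $\|A\|$ is known (Theorem 1). This removes Assumption 1 from the pseudo-inverse algorithms of [13], almost surely, at the cost of one product with $A$ (Corollary 1).

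(ii) We prove that no initialization with a fixed budget of products, however large, improves on this by more than a constant factor in the worst case over all dimensions (Theorem 2).

(iii) We give an explicit system on which no initial point in a Krylov subspace of fixed degree has margin above $O(1/m)$ (Theorem 3). For such starts, even complete knowledge of the system does not help.

Table 1 collects these statements.

| Initial point | Systems | Margin |
|---|---|---|
| $0$ | worst case | $\eta=0$ |
| $\theta b$ with random $\theta$ | all | $\mathbb P(\eta<\varepsilon)\le12\varepsilon m$ |
| any algorithm with $q$ products | worst case, large $d$ | $\mathbb P(\eta<\varepsilon)\ge1-e^{-\varepsilon m/100}$ |
| best point of $\mathcal K_q(A,b)$ | the system of Theorem 3 | $\eta=O(q^2/m)$ |

*Table 1: Distance from breakdown of CG and CR.*

Section 2 reviews the polynomial description of breakdown. Section 3 contains the three theorems. An estimate for orthogonal polynomials is deferred to Appendix A.

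#### Notations and Definitions

Norms are Euclidean and arithmetic is exact. We write $b^\perp$ for the projection of $b$ onto $\mathrm{Null}(A)$, and $\Pi_k$ for the real polynomials of degree less than $k$. Thus $\mathcal K_q(A,b)=\{f(A)b:f\in\Pi_q\}$. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite.

Given $x_0$, put $r_0=b-Ax_0$. Let $n$ be the number of distinct non-zero eigenvalues whose eigenspaces are not orthogonal to $r_0$. Without a breakdown, both methods terminate after $n$ steps [13]. We denote the CR residuals by $r_k$. The CG residuals, directions and coefficients are $r_k^{\rm CG}$, $p_k$, and
$$\alpha_k=\frac{\|r_k^{\rm CG}\|^2}{\langle p_k,Ap_k\rangle},\qquad \beta_k=\frac{\|r_{k+1}^{\rm CG}\|^2}{\|r_k^{\rm CG}\|^2}.$$

**Definition 1 (Margin).** For $0\le k<n$, up to and including the first breakdown, let
$$\eta_k=\frac{\|A\|\,|\langle r_k,Ar_k\rangle|}{\|Ar_k\|^2}.$$
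The margin $\eta$ is the least of these numbers, and $\eta^{(K)}$ is the least of those with $k<K$. An empty minimum is $+\infty$.

Semi-definite matrices have $\eta\ge1$. The absence of an unlucky breakdown is the statement $\eta>0$.

**Definition 2 (Initialization).** A *$q$-product initialization* is a possibly randomized algorithm that receives $b$, requests at most $q-1$ products $Az$ with adaptively chosen $z\in\mathbb R^d$, and returns any $x_0\in\mathbb R^d$. The last product is the one that forms $r_0$.

## 2 Breakdown: Review

Let $\sigma$ be the spectral measure of $r_0$. Its mass at an eigenvalue is the squared norm of the projection of $r_0$ onto the corresponding eigenspace. Define
$$F_\sigma(f,g)=\int\lambda fg\,d\sigma,\qquad H_\sigma(f,g)=\int\lambda^2fg\,d\sigma,$$
and write $F_\sigma(f)$ and $H_\sigma(f)$ when $g=f$. For $v=f(A)r_0$, these are $\langle v,Av\rangle$ and $\|Av\|^2$. The mass at zero enters neither form, and $H_\sigma$ is an inner product on $\Pi_k$ exactly when $k\le n$.

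**Fact 1** ([13, Property 1 and Section 3.2.2]). *For $k<n$, until a breakdown, $r_k=\rho_k(A)r_0$ and $p_k=\pi_k(A)r_0$, where $\rho_k$ and $\pi_k$ have degree exactly $k$ and are $F_\sigma$-orthogonal to $\Pi_k$. The polynomial $\rho_k$ minimizes $\|\rho(A)r_0\|$ over $\rho\in\Pi_{k+1}$ with $\rho(0)=1$. The CG residuals are mutually orthogonal, and $\langle p_k,r_0\rangle=\|r_k^{\rm CG}\|^2$.*

Before a breakdown, $F_\sigma$ is non-degenerate on $\Pi_k$, so $\pi_k$ is a multiple of $\rho_k$. The two methods therefore break down at the same step. Since $\alpha_kAp_k=r_k^{\rm CG}-r_{k+1}^{\rm CG}$, we also have
$$\eta_k=\frac{\|A\|\,|\langle p_k,Ap_k\rangle|}{\|Ap_k\|^2}=\frac{\|A\|\,|\alpha_k|}{1+\beta_k}.\tag{1}$$

**Fact 2** (see [10, 16]). *Let the Lanczos matrix of $(A,r_0)$ have diagonal $a_0,a_1,\dots$ and off-diagonal $c_1,c_2,\dots$. As long as the CG coefficients are defined,*
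$$a_{k+1}=\frac1{\alpha_{k+1}}+\frac{\beta_k}{\alpha_k},\qquad c_{k+1}^2=\frac{\beta_k}{\alpha_k^2}.$$

**Remark 1.** Fact 2 describes the unpivoted $LDL^\top$ factorization of the Lanczos matrix. Its $k$th rank-one term has norm $(1+\beta_k)/|\alpha_k|=\|A\|/\eta_k$. Thus $1/\eta$ is the growth factor of the factorization on which CG is based.

For $1\le k\le n$, let $S_k$ be the self-adjoint operator that represents $F_\sigma$ on $\Pi_k$ in the inner product $H_\sigma$. Let $\nu_k(\sigma)$ be the smallest modulus of its eigenvalues. This number does not change when $\sigma$ is multiplied by a positive constant.

**Lemma 1.** *Let $1\le K\le n$ and $\nu=\min_{1\le k\le K}\nu_k(\sigma)$. Then $\frac12\|A\|\nu\le\eta^{(K)}\le2\|A\|\nu$.*

*Proof.* If a breakdown occurs at a step $k<K$, then $\rho_k$ is $F_\sigma$-orthogonal to $\Pi_{k+1}$, and both quantities vanish. Otherwise, Fact 1 gives
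$$S_k^{-1}=\sum_{i<k}E_i,\qquad E_if=\frac{H_\sigma(\rho_i,f)}{F_\sigma(\rho_i)}\,\rho_i,\qquad\|E_i\|=\frac{\|A\|}{\eta_i}.$$
Here $S_k^{-1}$ is extended by zero on the orthogonal complement of $\Pi_k$ in $\Pi_K$. Each $E_i$ is a difference of two such sums, so $\|A\|/\eta_i\le2/\nu$.

For $j\ge i+2$ we have $H_\sigma(\rho_i,\rho_j)=F_\sigma(\lambda\rho_i,\rho_j)=0$. Summing the even and the odd terms separately gives $1/\nu_k\le2\|A\|/\eta^{(K)}$. ∎

## 3 Distance From Breakdown

### 3.1 A Random Richardson Step

The start $x_0=\theta b$ multiplies the spectral measure of $b$ by $(1-\theta\lambda)^2$. We will see that the resulting forms decrease with $\theta$, so that a small margin forces a nearby jump in their indices. Averaging over a monotone parameter is the idea behind Wegner's estimate [19]. The additional observation here is that the number of jumps, summed over all iterations, telescopes.

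**Theorem 1 (Margin After One Random Step).** *Let $A$ be symmetric and indefinite, let $b$ be arbitrary, and let $L\ge\|A\|$. Take $x_0=\theta b$, with $\theta$ uniform on $[-1/(3L),1/(3L)]$. Then, for all $K\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(\eta^{(K)}<\varepsilon\big)\le12\,\frac{L}{\|A\|}\,\varepsilon\min\{K,m\}.$$
*At most $m$ values of $\theta$ in the interior of the interval lead to a breakdown.*

*Proof.* Scale so that $L=1$. Replacing $(A,\theta)$ by $(-A,-\theta)$ if necessary, assume that $A$ has $m$ distinct negative eigenvalues. The number $n$ does not depend on $\theta$, and we may assume $1\le K\le n$.

Let $\sigma$ be the spectral measure of $b$, and let $F_\theta,H_\theta$ be the forms of $(1-\theta\lambda)^2\sigma$. For $-1/3\le\theta<\theta'\le1/3$,
$$F_\theta(f)-F_{\theta'}(f)=(\theta'-\theta)\int\lambda^2\big[(1-\theta\lambda)+(1-\theta'\lambda)\big]f^2\,d\sigma.$$
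Both terms in the bracket lie in $[2/3,4/3]$, so their sum is at least the square of either. Hence
$$F_\theta(f)-F_{\theta'}(f)\ge(\theta'-\theta)\max\{H_\theta(f),H_{\theta'}(f)\}.\tag{2}$$
In particular, the index $N_k(\theta)$ of $F_\theta$ on $\Pi_k$ is non-decreasing in $\theta$. So is $N(\theta)=\sum_{k=1}^KN_k(\theta)$.

For $0\le t\le1$ we have
$$0\le(1+t/3)(1-t)\le1-t/3,\qquad(1-t/3)(1+t)\ge1+t/3.$$
Apply the first inequality at $\lambda=t$ and the second at $\lambda=-t$. This gives $F_{-1/3}((1-\lambda)f)\le F_{1/3}(f)$, and therefore $N_k(1/3)\le N_{k+1}(-1/3)$. Summing over $k$,
$$N(1/3)-N(-1/3)\le N_{K+1}(-1/3)-N_1(-1/3)\le\min\{K,m\}.\tag{3}$$
The last step uses that an index is at most $m$, and grows by at most one when $k$ increases by one.

Let $h=2\varepsilon$, and suppose that $\eta^{(K)}<\varepsilon$ at some $\theta$ with $|\theta|\le1/3-h$. By Lemma 1, some $S_k$ with $k\le K$ has an eigenvalue in $(-h,h)$. On $\Pi_k$, the index of $F_\theta-hH_\theta$ then exceeds that of $F_\theta+hH_\theta$. By (2), $N(\theta+h)>N(\theta-h)$.

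Thus every $\theta$ with $\eta^{(K)}<\varepsilon$ lies within $h$ of an endpoint or of a jump of $N$. By (3), these points have measure at most
$$2h+2h\min\{K,m\}\le4h\min\{K,m\}.$$
Dividing by $2/3$ and undoing the scaling gives the bound, once $h$ is taken as $2\varepsilon L/\|A\|$ when $L>\|A\|$, as Lemma 1 requires. At an interior breakdown the same argument applies for all small $h$, so $\theta$ is itself a jump. ∎

Since $x_0$ is a multiple of $b$, its null-space component is a multiple of $b^\perp$. The final direction of either method can therefore remove it.

> **Algorithm 1: Randomly Started CG or CR With Pseudo-inverse Solution**
>
> 1. Draw $\theta$ as in Theorem 1 and set $r_0=b-\theta Ab$.
> 2. Run CG or CR on $Ay=r_0$ from zero until termination. Let $y$ and $p$ be the final iterate and direction.
> 3. If $p=0$, return $y+\theta b$.
> 4. Otherwise, correct $y$ to $y^+$ as in [13, Algorithm 3 or 4], and return $y^++\theta\big(b-\langle p,b\rangle p/\|p\|^2\big)$.

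**Corollary 1.** *In the setting of Theorem 1, let $r_k^{\rm MR}$ be the MINRES residuals from the zero start.*

*(a) Almost surely, Algorithm 1 returns $A^\dagger b$, and $\|r_k-b^\perp\|\le\frac43\|r_k^{\rm MR}-b^\perp\|$ at every step.*

*(b) Suppose $b^\perp=0$ and $L=\|A\|$. Let $\kappa=\|A\|\|A^\dagger\|$ and $0<\delta<1$. With probability at least $1-\delta$, every step satisfies $\|r_k^{\rm CG}\|\le(16m\kappa/\delta)\|r_k^{\rm MR}\|$.*

*Proof.* Almost surely there is no breakdown. By [13, Facts 1 and 2, Theorems 2 and 4], the vector $y$ in Step 3, or $y^+$ in Step 4, equals
$$A^\dagger r_0=A^\dagger b-\theta(b-b^\perp).$$
In the inconsistent case, $p$ is a non-zero multiple of $b^\perp$ [13, Section 3]. This proves the first claim. The residual bound follows by using the MINRES polynomial as a competitor in Fact 1, since $\|I-\theta A\|\le4/3$.

For (b), taking inner products with $r_0$ shows that $p_k=(\|r_k^{\rm CG}\|^2/\|r_k\|^2)\,r_k$. By (1),
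$$\|r_k^{\rm CG}\|\le|\alpha_k|\,\|Ap_k\|=\frac{\|A\|\,\|r_k\|^2}{\eta_k\|Ar_k\|}\le\frac\kappa\eta\|r_k\|.$$
Now use (a) and Theorem 1 with $\varepsilon=\delta/(12m)$. ∎

### 3.2 Arbitrary Initializations

One might hope to improve on Theorem 1 by using random vectors, or by first probing the matrix. We now show that no fixed budget of products achieves this.

**Theorem 2 (Optimality of One Random Step).** *Let $m,q\ge1$ and $0<\varepsilon\le1$. For all sufficiently large $d$, there is a random symmetric system $(A,b)$ of order $d$ with the following properties.*

*(a) It is almost surely inconsistent. The matrix has at most $m$ distinct negative eigenvalues, and all its non-zero eigenvalues have modulus in $[1/2,1]$.*

*(b) Every $q$-product initialization gives*
$$\mathbb P(\eta<\varepsilon)\ge1-e^{-\varepsilon m/100}.$$

On all systems satisfying (a), Theorem 1 with $L=1$ gives the upper bound $24\varepsilon m$. The best worst-case probability on this class is therefore $\Theta(\min\{1,\varepsilon m\})$ for every $q\ge1$, with constants independent of $q$.

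The construction gives the negative eigenvalues very small random weights. CR resolves them one at a time, and each brings a new chance of a near-breakdown. The low-order moments reveal nothing about them.

Let $\tau$ be Lebesgue measure on $[1/2,1]$. Let $\mathcal W$ be the compact set of polynomials $W$ of degree at most $2q$ that are non-negative on $\mathbb R$ and satisfy $\int W\,d\tau=1$.

**Lemma 2 (Hidden Negative Eigenvalues).** *Let $0<h\le1/10$ and $\delta>0$. There is a random, finitely supported probability measure $\sigma_\omega$ with the following properties.*

*(a) It has mass $1/2$ at zero and at most $m$ atoms in $[-1,-1/2]$. Its other atoms lie in $[1/2,1]$.*

*(b) Its moments of order at most $4q$ do not depend on $\omega$.*

*(c) For each fixed $W\in\mathcal W$, with probability at least $1-(1-h/8)^m-\delta$, every measure $\sigma'$ with*
$$(1-h/4)W\sigma_\omega\le\sigma'\le(1+h/4)W\sigma_\omega$$
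*has $\nu_k(\sigma')\le4h$ for some $k$.*

*Proof.* We first record a growth bound. For $W\in\mathcal W$, $f\in\Pi_k$ and $y\in[-1,-1/2]$,
$$W(y)f(y)^2\le\tfrac12e^{6(k+q)}\int Wf^2\,d\tau.\tag{4}$$
Indeed, $Wf^2$ is the squared modulus of a complex polynomial of degree less than $M=k+q$. The orthonormal polynomials of $\tau$ are $\sqrt{2(2i+1)}\,P_i(4\lambda-3)$, where $P_i$ is the Legendre polynomial, and $|P_i(4y-3)|\le14^i$. Cauchy–Schwarz gives the factor $2M^2\,196^{M-1}\le\frac12e^{6M}$.

*Step 1: the measure.* Let $y_1,\dots,y_m$ be independent and uniform on $[-1,-1/2]$. Since $\mathcal W$ is compact and does not contain zero, there is $\zeta\in(0,1)$ such that, for every $W\in\mathcal W$, the event
$$W(y_i)\ge\zeta\ \text{ for all }i,\qquad|y_i-y_j|\ge\zeta\ \text{ for all }i\ne j\tag{5}$$
has probability at least $1-\delta$.

Let $R_1$ be an integer that is sufficiently large in terms of $m,q,h,\zeta$, and put $R_{j+1}=2R_j^2$. Draw $s_j$ uniformly from $[R_j,R_j^2]$, independently, and set $\omega=(y,s)$. Let $\chi\in\Pi_{4q+1}$ solve
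$$\int\lambda^l\chi\,d\tau=-\sum_{i=1}^me^{-s_i}y_i^l,\qquad0\le l\le4q.$$
On $[1/2,1]$ we have $|\chi|\le C_q\,me^{-R_1}\le1/2$, where $C_q$ depends only on $q$. Let $\hat\tau$ be the Gauss rule for $\tau$ with $R_m^2+10q$ nodes, and define
$$\sigma_\omega=\tfrac12\delta_0+(1+\chi)\hat\tau+\sum_{i=1}^me^{-s_i}\delta_{y_i},$$
where $\delta_y$ is the unit mass at $y$. The Gauss rule is exact for every polynomial to which we apply it. Properties (a) and (b) follow.

*Step 2: critical weights.* Fix $W$, points $y_i$ satisfying (5), an integer $j\le m$, and $s_1,\dots,s_{j-1}$. For $s\in\mathbb R$, consider the form
$$Q_s(f)=\int\lambda Wf^2\,d\tau-\sum_{i<j}e^{-s_i}|y_i|W(y_i)f(y_i)^2-e^{-s}|y_j|W(y_j)f(y_j)^2.$$
Its index on $\Pi_k$ is at most $j$ and is non-increasing in $s$. Let $t_k$ be the supremum of those $s$ for which the index equals $j$. If $t_k$ is finite, the index changes at $t_k$, so $Q_{t_k}$ is degenerate on $\Pi_k$. We claim that, for $k\ge2R_j$,
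$$R_j\le t_k\le6(k+q),\qquad t_{k+1}\ge t_k+\log9.\tag{6}$$

For the first inequality, take $f\in\Pi_j$. Lagrange interpolation and (5) give
$$\max_{[1/2,1]}f^2\le m(2/\zeta)^{2m}\sum_{i\le j}f(y_i)^2.$$
Since $s_i\le R_j$ for $i<j$,
$$Q_{R_j}\big((1-\lambda)^{R_j}f\big)\le\Big(4^{-R_j}m(2/\zeta)^{2m}-\tfrac12\zeta e^{-R_j}\Big)\sum_{i\le j}f(y_i)^2.$$
For large $R_1$ this is negative whenever $f\ne0$, and $(1-\lambda)^{R_j}\Pi_j\subseteq\Pi_{2R_j}$.

For the second inequality, a $j$-dimensional negative subspace contains some $f\ne0$ that vanishes at $y_1,\dots,y_{j-1}$. For this $f$,
$$\tfrac12\int Wf^2\,d\tau<e^{-s}W(y_j)f(y_j)^2,$$
and (4) gives $s<6(k+q)$.

For the third, $(1-\lambda)^2$ is at most $1/4$ on $[1/2,1]$ and at least $9/4$ at each $y_i$. Hence $Q_{s+\log9}((1-\lambda)f)\le\frac14Q_s(f)$. This proves (6).

*Step 3: the chance of a nearly critical weight.* For large $R_1$, there are at least $R_j^2/8$ integers $k$ in $[2R_j,R_j^2/7]$. By (6), the corresponding intervals $[t_k,t_k+h]$ are disjoint and lie in $[R_j,R_j^2]$. Conditionally on $y$ and $s_1,\dots,s_{j-1}$, the variable $s_j$ falls in one of them with probability at least $h/8$. Conditioning successively on $j=1,\dots,m$, and accounting for (5), this happens for some $j$ with probability at least $1-(1-h/8)^m-\delta$.

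*Step 4: a nearly critical weight makes $\nu_k$ small.* Suppose $s_j\in[t_k,t_k+h]$ with $k$ as in Step 3. Let $F,H$ be the forms of $W\sigma_\omega$, and let $f\in\Pi_k$. We have $H(f)\ge\frac18\int Wf^2\,d\tau$, so $H$ is positive definite on $\Pi_k$. The difference $F(f)-Q_{t_k}(f)$ has three sources.

- The weight at $y_j$ contributes at most $2(e^h-1)H(f)\le2.2\,hH(f)$ in modulus.
- By (4), the atoms $y_i$ with $i>j$ contribute at most $me^{-2R_j^2}e^{R_j^2}\int Wf^2\,d\tau$.
- The correction $\chi$ contributes at most $C_q\,me^{-R_1}\int Wf^2\,d\tau$.

For large $R_1$, the total is at most $2.5\,hH(f)$. Since $|\lambda|\le2\lambda^2$ on the support, passing to $\sigma'$ changes $F(f)$ by at most $\frac12hH(f)$. Thus
$$|F_{\sigma'}(f)-Q_{t_k}(f)|\le3hH(f)\le4hH_{\sigma'}(f).$$
The operator $S_k$ of $\sigma'$ is therefore within $4h$ of a singular operator, and $\nu_k(\sigma')\le4h$. ∎

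It remains to show that an arbitrary algorithm can do no more than choose $W$ without knowing $\omega$. For this we use the method of Chewi, de Dios Pont, Li, Lu and Narayanan [4], which combines a reduction to block Krylov data with moment matching. We give the argument in the form we need, using one published fact.

**Fact 3** ([2]). *Let $G$ be an $N\times p$ matrix of independent standard Gaussians, with $p$ fixed. As $N\to\infty$, the matrix $(G^\top G-NI)/\sqrt N$ converges in total variation to a symmetric matrix $Z$ with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it.*

*Proof of Theorem 2.* Apply Lemma 2 with $h=\varepsilon/10$, and with $\delta$ so small that
$$1-(1-\varepsilon/80)^m-2\delta\ge1-e^{-\varepsilon m/100}.$$
Write $w_\lambda=\sigma_\omega(\{\lambda\})$. Let $\Lambda$ be the diagonal matrix of order $d$ in which each non-zero atom $\lambda$ appears $\lfloor dw_\lambda\rfloor$ times, the other entries being zero. Independently of $\omega$, draw a Haar orthogonal matrix $U$ and a standard Gaussian vector $g_0$. Put
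$$A=U\Lambda U^\top,\qquad b=Ug_0.$$
Then (a) holds.

*Simulation.* Regard $x_0$ as the last query. Let $g_1,\dots,g_q$ be further independent Gaussian vectors, and set
$$G=[g_0,\dots,g_q],\qquad\mathcal D=(G^\top\Lambda^lG)_{0\le l\le2q}.$$
We reveal $U$ only as it is needed. Given its restriction to the subspace $\mathcal V$ revealed so far, $U$ is a uniformly distributed isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. Initially $\mathcal V=\mathrm{Span}\{g_0\}$, and $b$ is $\|g_0\|$ times a uniform unit vector. The $j$th query $z$ is answered in two stages.

1. If $z\notin U\mathcal V$, let $u$ be its normalized component orthogonal to $U\mathcal V$. Then $U^\top u$ is uniform on the unit sphere of $\mathcal V^\perp$. Take it to be the normalized projection of $g_j$ onto $\mathcal V^\perp$, and adjoin it to $\mathcal V$.
2. Now $v=U^\top z\in\mathcal V$. If $\Lambda v\notin\mathcal V$, adjoin its normalized component orthogonal to $\mathcal V$, drawing the image of that component uniformly from the unit sphere of $(U\mathcal V)^\perp$. Return $U\Lambda v$.

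This procedure has the correct joint law. By induction, after $j$ queries each basis vector of $\mathcal V$ has the form $\sum_{i\le j}\psi_i(\Lambda)g_i$ with $\deg\psi_i\le j$. All inner products needed to compute the $\psi_i$ and the answers are determined by $\mathcal D$. Consequently
$$U^\top r_0=\sum_{i=0}^q\varphi_i(\Lambda)g_i,\qquad\deg\varphi_i\le q,\qquad\varphi_0(0)=1,$$
where the $\varphi_i$ are functions of $\mathcal D$ and of randomness independent of $(\omega,G)$. Let $W\in\mathcal W$ be the normalization of $\sum_i\varphi_i^2$.

*Independence.* Let $G_\lambda$ consist of the rows of $G$ that belong to the eigenvalue $\lambda$. It has $dw_\lambda+O(1)$ rows. For fixed $\omega$, Fact 3 shows that the independent matrices
$$(G_\lambda^\top G_\lambda-dw_\lambda I)/\sqrt d$$
converge in total variation to $\sqrt{w_\lambda}\,Z_\lambda$, where the $Z_\lambda$ are independent copies of $Z$.

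Let $M_l$ be the moments of $\sigma_\omega$. The matrices $(G^\top\Lambda^lG-dM_lI)/\sqrt d$, for $0\le l\le2q$, then converge jointly in total variation to $\sum_\lambda\lambda^l\sqrt{w_\lambda}\,Z_\lambda$. The centering and the covariance of this Gaussian limit involve only $M_0,\dots,M_{4q}$, which do not depend on $\omega$.

By dominated convergence, the law of $(\omega,\mathcal D)$ is within $o(1)$ of a product law in total variation. The same is then true of $(\omega,W)$, uniformly over all algorithms. Hence the event in Lemma 2(c) holds for the algorithm's $W$ with probability at least $1-(1-h/8)^m-\delta-o(1)$.

*Conclusion.* With $\varphi=(\varphi_0,\dots,\varphi_q)^\top$, the spectral measure of $r_0$ has mass $\varphi(\lambda)^\top G_\lambda^\top G_\lambda\varphi(\lambda)$ at $\lambda$. With probability $1-o(1)$, every atom satisfies
$$\|G_\lambda^\top G_\lambda/(dw_\lambda)-I\|\le h/4.$$
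In that case the spectral measure is a positive multiple of a measure $\sigma'$ as in Lemma 2(c). When both events hold, Lemma 1 gives $\eta\le8h<\varepsilon$. It suffices to take $d$ so large that the $o(1)$ terms total at most $\delta$. ∎

### 3.3 Krylov Initializations With Complete Information

The systems of Theorem 2 are very large and have highly repeated eigenvalues. The near-breakdowns found in the proof come after the range component of the residual has become very small. The next example has none of these features. Up to signs, its non-zero block is a shifted one-dimensional Laplacian.

**Theorem 3 (No Good Krylov Start).** *Let $q\ge1$ and $\ell\ge1024q^2$ be integers, and put $\mu=16q/\ell$. Let $T$ be the tridiagonal matrix of order $3\ell$ with diagonal entries $\mu$ and off-diagonal entries $1$. Consider the inconsistent system*
$$A=\begin{bmatrix}T&0\\0&0\end{bmatrix}\in\mathbb R^{(3\ell+1)\times(3\ell+1)},\qquad b=e_1+e_{3\ell+1}.$$
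*Then $\ell\le m\le3\ell/2$, and every $x_0\in\mathcal K_q(A,b)$ gives*
$$\eta^{(2\ell)}\le1088\,q^2/\ell.$$
*Moreover, every CR residual with $k\le2\ell$ satisfies $\|Ar_k\|\ge\frac16\ell^{-3/2}\|Ab\|$.*

The proof shows that the CG step sizes cannot alternate in sign throughout. When two consecutive signs agree, a small diagonal entry of the Lanczos matrix forces a small margin. The difficulty is to control that entry uniformly over all starts, since the polynomial defining $r_0$ may have zeros anywhere, including among the eigenvalues.

For an even weight on the unit circle, let $\Phi_j$ be the monic orthogonal polynomials, and let $\Phi_j^*(z)=z^j\Phi_j(1/z)$. The Verblunsky coefficients $\gamma_j\in(-1,1)$ are defined by $\Phi_{j+1}=z\Phi_j-\gamma_j\Phi_j^*$.

**Fact 4** (Geronimus relations; see [12, Section 2]). *The image of this measure under $\lambda=\mu+z+z^{-1}$ has Lanczos coefficients*
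$$a_{k+1}=\mu+(1-\gamma_{2k+1})\gamma_{2k+2}-(1+\gamma_{2k+1})\gamma_{2k},$$
$$c_{k+1}^2=(1-\gamma_{2k-1})(1-\gamma_{2k}^2)(1+\gamma_{2k+1}),\qquad k\ge1.$$

**Lemma 3.** *If the weight is $|P|^2$, where $P\ne0$ is a real polynomial of degree at most $D$, then $|\gamma_j|\le8D^2/j$ for all $j\ge1$.*

Lemma 3 is proved in Appendix A.

*Proof of Theorem 3.* The leading $k\times k$ block of $T$ has eigenvalues $\mu-2\cos(i\pi/(k+1))$ for $1\le i\le k$. Its index is
$$I_k=\lceil(k+1)\vartheta/\pi\rceil-1,\qquad\text{where }\ \frac\pi3\le\vartheta=\arccos\frac\mu2\le\frac\pi2-\frac\mu2.$$
The spectrum of $T$ is symmetric about $\mu>0$, so $m=I_{3\ell}$ and $\ell\le m\le3\ell/2$.

Write $r_0=\varphi(A)b$, with $\deg\varphi\le q$ and $\varphi(0)=1$. The forms $F_\sigma$ and $H_\sigma$ are the same for $(A,r_0)$ and for $(T,\varphi(T)e_1)$, so we work with the latter pair. Every eigenvector of $T$ has a non-zero first entry, so $n\ge3\ell-q-1>2\ell$. We may assume that no breakdown occurs in the first $2\ell$ steps.

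*Two consecutive step sizes have the same sign.* By conjugacy, the number of negative terms among $\alpha_0,\dots,\alpha_{k-1}$ is the index of $T$ on $\varphi(T)\,\mathrm{Span}\{e_1,\dots,e_k\}$. This subspace has codimension $q$ in $\mathrm{Span}\{e_1,\dots,e_{k+q}\}$. Its index therefore lies between $I_{k+q}-q$ and $I_{k+q}$. Hence the number of negative terms among $\alpha_\ell,\dots,\alpha_{2\ell-1}$ is at most
$$I_{2\ell+q}-I_{\ell+q}+q\le\frac\ell2-\frac{8q}\pi+1+q<\frac{\ell-1}2.$$
These terms cannot alternate in sign. Choose $k\in[\ell,2\ell-2]$ with $\alpha_k\alpha_{k+1}>0$. By Fact 2,
$$|a_{k+1}|\ge\beta_k/|\alpha_k|=c_{k+1}^2|\alpha_k|.$$
Since $\|A\|\le3$, equation (1) gives
$$\eta_k\le3|a_{k+1}|/c_{k+1}^2.\tag{7}$$

*The diagonal entry is small.* The spectral measure of $(T,e_1)$ is the $3\ell$-point Gauss rule for the density $\frac1{2\pi}\sqrt{4-(\lambda-\mu)^2}$, so it is exact through degree $6\ell-1$. The coefficients in (7) involve moments of that measure of degree at most $4\ell-1+2q$. They are therefore the Lanczos coefficients of $\varphi^2$ times this density.

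Up to a constant, the corresponding weight on the circle is $|P|^2$, where
$$P(z)=(1-z^2)\,z^q\varphi(\mu+z+z^{-1}),\qquad\deg P\le2q+2\le4q.$$
By Lemma 3, $|\gamma_j|\le\xi:=128q^2/\ell\le1/8$ for all $j\ge\ell$. Fact 4 gives
$$|a_{k+1}|\le\mu+2\xi,\qquad c_{k+1}^2\ge(1-\xi)^2(1-\xi^2)\ge3/4.$$
By (7), $\eta_k\le4(\mu+2\xi)\le1088q^2/\ell$.

*The residual is not yet small.* For $k\le2\ell$, we have $\|Ar_k\|=\|g(T)e_1\|$, where $g=\lambda\rho_k\varphi$ has degree less than $3\ell$ and $g'(0)=1$. Expand $g=\sum_ig_iu_i$ in the Chebyshev polynomials $u_i(\lambda)=U_i((\lambda-\mu)/2)$, which satisfy $u_i(T)e_1=e_{i+1}$. Differentiating $U_i(\cos t)=\sin((i+1)t)/\sin t$ shows that $|u_i'(0)|\le i+1$, because $\mu\le1/64$. By Cauchy–Schwarz,
$$1=g'(0)\le(3\ell)^{3/2}\|Ar_k\|.$$
Since $\|Ab\|=\sqrt{1+\mu^2}$, the last claim follows. ∎

**Remark 2.** Theorem 1 with $L=\|A\|$ shows that every indefinite system has a start in $\mathcal K_1(A,b)$ with margin at least $1/(13m)$. The order $1/m$ in Theorem 3 is thus sharp for each fixed $q$. We do not know whether the factor $q^2$ is sharp. Some dependence on $q$ is necessary: for $q=m$, a polynomial that vanishes at all eigenvalues of the less numerous sign gives $\eta\ge1$.

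## 4 Conclusion

We determined how far the no-breakdown assumption of Lim, Liu and Roosta can be turned into a quantitative guarantee by the choice of initial point. One random Richardson step keeps CG and CR at a margin of order $1/m$ with constant probability, and preserves the recovery of the pseudo-inverse solution. In the worst case over all dimensions, no fixed budget of matrix-vector products improves this order. On a shifted Laplacian, no start in a Krylov subspace of fixed degree improves it either.

These results concern the original recurrences, without restarts, in exact arithmetic. Whether the guarantee of Theorem 1 survives the loss of orthogonality in floating-point arithmetic remains open.

## Appendix A: Verblunsky Coefficients of Polynomial Weights

Integrals and norms in this appendix refer to normalized arc length on the unit circle. We use the following result of Halász [8]; see also [18, Section 1], where it is stated for the reversed polynomial.

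**Fact 5.** *For each $M\ge1$, there is a polynomial $\psi$ of degree at most $M$ with $\psi(0)=1$, $\psi(1)=0$, and $|\psi|\le e^{2/M}$ on the closed unit disk.*

*Proof of Lemma 3.* Removing zeros at the origin, reflecting zeros in the circle and rescaling change the weight only by a constant factor. We may therefore assume that $P(0)=1$ and that its zeros $z_1,\dots,z_D$ satisfy $|z_i|\ge1$, where $D$ is now the exact degree. If $D=0$, all $\gamma_j$ vanish. If $j<4D^2$, the claim follows from $|\gamma_j|<1$. So let $D\ge1$ and $j\ge4D^2$.

Put $f=P\Phi_j^*$. By the extremal property of monic orthogonal polynomials, $f$ has the least norm among the multiples of $P$ that have degree at most $j+D$ and equal $1$ at the origin. With $M=\lfloor j/D\rfloor+1$, the product $\prod_i\psi(z/z_i)$ is one such multiple. Hence
$$1\le\|f\|^2\le e^{4D^2/j},\qquad\|f-1\|^2=\|f\|^2-1\le7D^2/j.\tag{8}$$

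Let $P^*(z)=z^DP(1/z)$, $B=P^*/P$ and $N=j+D+1$. The function $B$ is a Blaschke product of degree at most $D$. Since $\Phi_{j+1}$ is orthogonal to $\Phi_j^*$ and $\gamma_j$ is real,
$$\gamma_j\|f\|^2=\int\overline{z\Phi_j}\,\Phi_j^*\,|P|^2=\int z^{-N}Bf^2.$$
Now $Bf=P^*\Phi_j^*$ is a polynomial of degree less than $N$, so $\int z^{-N}Bf=0$. Writing $f^2=(f-1)^2+2f-1$, we obtain
$$\gamma_j\|f\|^2=\int z^{-N}B(f-1)^2-\int z^{-N}B.$$
By (8), the first integral has modulus at most $7D^2/j$. For the second, we integrate by parts, a standard way to bound coefficients of Blaschke products (compare [15]):
$$\Big|\int z^{-N}B\Big|\le\frac1N\int|B'|=\frac{\deg B}N\le\frac Dj.$$
Since $\|f\|\ge1$, it follows that $|\gamma_j|\le8D^2/j$. ∎
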